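\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\ve}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Exact Contraction Rates of Doubling $f$-Divergences for Markov Chains on General State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For ergodic Markov chains on a finite alphabet, George, Zheng, and Bansal showed that the asymptotic contraction rate of many $f$-divergences is at most the $\chi^2$ contraction coefficient. We determine the rate exactly for every Markov chain with a stationary distribution $\pi$, on any state space, with inputs absolutely continuous with respect to $\pi$. We assume that $f''(1)>0$ and that $f$ satisfies a doubling condition at zero and infinity, as is the case for all $\alpha$-divergences. The rate is the largest of the $\chi^2$ rate, a tail rate governed by the growth of $f$, and a rate at large divergence. The last of these is redundant if $f(0)$ or $f'(\infty)$ is finite. Within this class, the finite-alphabet bound holds for all chains if and only if $f(0)$ is finite and the lower growth index of $f$ is at least two. In every other case we find its optimal replacement. We also characterize the positive functions of $\alpha$ that occur as the rates of the $\alpha$-divergences of a single chain.
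\end{abstract}

\section{Introduction}
A Markov chain loses information about its initial condition at every step, and each monotonic divergence gives a way of measuring the loss. For a kernel $W$ with stationary distribution $\pi$, the input-dependent contraction coefficient $\eta_f(W,\pi)$ is the largest fraction of the $f$-divergence from $\pi$ that can survive one step. The long-run loss is described by the \emph{contraction rate}
\[
R_f := \lim_{n\to\infty}\eta_f(W^n,\pi)^{1/n}.
\]
There is one such rate for each $f$, and one would like to know how many of them carry distinct information.

On finite alphabets, George, Zheng, and Bansal \cite[Theorem 50]{GZB} proved that, for ergodic chains and a large class of twice differentiable $f$,
\begin{equation}\label{eq:GZB}
R_f\le \eta_{\chi^2}(W,\pi),
\end{equation}
with equality for reversible chains. The mechanism is that the likelihood ratio with respect to $\pi$ becomes uniformly close to one, and there all these divergences resemble $\chi^2$. On an infinite state space the likelihood ratio can stay arbitrarily large for arbitrarily long, and \eqref{eq:GZB} can fail. It fails for the Kullback--Leibler (KL) divergence even when the chain is reversible and uniformly ergodic (Example~\ref{ex:lazy}). This leaves two questions.
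\begin{enumerate}
\item What is the contraction rate on a general state space?
\item How different can the rates of different divergences be?
\end{enumerate}
We address both for \emph{admissible} $f$, which means that $f''(1)>0$ and that $f$ is doubling at zero and infinity (Definition~\ref{def:admissible}). Inputs are always taken absolutely continuous with respect to $\pi$.

\paragraph{Summary of Results}
\begin{enumerate}
\item In Section~\ref{sec:tail} we define a tail rate $\theta_f$, which measures how fast very large likelihood ratios are flattened, and a rate $\sigma_f$ at large divergence. We compare $\theta_f$ with limits of $L^p$ operator norms, and show that $\theta_f=\sigma_f$ for the KL divergence.
\item In Section~\ref{sec:rate} we prove the main result, Theorem~\ref{thm:main}. For every admissible $f$ and every chain with a stationary distribution,
\[
R_f=\max\{R_{\chi^2},\theta_f,\sigma_f\}.
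\]
The last term can be dropped if $f(0)<\infty$, if $f'(\infty)<\infty$, or if the chain is uniformly ergodic. We deduce a necessary and sufficient condition on a chain for all admissible divergences to have the same rate (Corollary~\ref{cor:collapse}).
\item In Section~\ref{sec:sharp} we find, for each admissible $f$, the largest possible $R_f$ subject to $\eta_{\chi^2}(W,\pi)\le\eta$, where $0<\eta<1$ (Theorem~\ref{thm:sharp}). It is $\eta^{\min\{p_f-1,1\}}$ if $f(0)<\infty$, where $p_f$ is the lower growth index of $f$, and it is $1$ otherwise. For reversible chains and $f(0)<\infty$ we give a separate bound, which is optimal for the $\alpha$-divergences with $\alpha>0$ (Theorem~\ref{thm:rev}).
\item We show that a function $\mathbb R\to(0,1]$ lists the rates of the $\alpha$-divergences of some chain if and only if it is nonincreasing, constant on $(-\infty,1)$ and on $[2,\infty)$, and log-convex on $(1,\infty)$ (Theorem~\ref{thm:profile}).
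\end{enumerate}
We treat only classical chains, and we make no claim that $\theta_f$ or $\sigma_f$ is efficiently computable in general.

\subsection{Relation to Previous Work}
\begin{enumerate}
\item \textit{Contraction Rates:} Makur and Zheng \cite{MZ} identified the KL rate of finite reversible ergodic chains. Nishiyama and Sason \cite{NS} treated further families of divergences, and \cite{GZB} proved \eqref{eq:GZB}. Quantum versions were given in \cite{GZB,GT}, and for general quantum $f$-divergences and primitive channels by Tan, Tomamichel, and George \cite{TTG}. These rate theorems are finite-dimensional and use comparisons that depend on the smallest probability or eigenvalue of $\pi$. In finite dimensions, passing from \eqref{eq:GZB} to $R_f=R_{\chi^2}$ is routine (Proposition~\ref{prop:finite}). Our contribution concerns chains for which such comparisons are unavailable.
\item \textit{General State Spaces:} Contraction bounds have been derived from operator norms \cite{EM}, from hockey-stick divergences \cite{DA}, and from hypercontractivity \cite{Salez}. We are not aware of an earlier exact formula for $R_f$ in our generality, or of a description of the possible rates.
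\item \textit{Tail Norms:} For power functions, our tail coefficient is a power of the $L^p$ tail norm. That norm is an established tool for spectral gaps and essential spectra; see Wu \cite{Wu}, Gong and Wu \cite{GW}, Wang \cite{Wang}, and the related work of Gl\"uck \cite{Gluck}. We take the idea from this literature and adapt it to non-homogeneous functionals. Splitting a rate into a regular part and a part at infinity is also familiar from quasi-compactness \cite{Hennion}.
\item \textit{Other Tools:} Our KL formula is analogous to Rothaus's removal of the defect from a logarithmic Sobolev inequality \cite{Rothaus}. Its proof starts from the standard dual form of entropy contraction, used also in \cite{Salez}. Interpolating an $L^2$ rate to $L^p$ is standard \cite{Rudolf}, and the two-point inequality in Appendix~\ref{app:rev} is of Stroock--Varopoulos type \cite{Var}.
\end{enumerate}

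\section{Notation and Background}
A \emph{chain} is a Markov kernel $W(\cdot|x)$ on a measurable space $\cX$ together with a stationary distribution $\pi$. Integrals without a stated measure, and all $L^p$ norms, are with respect to $\pi$. We write $\Pi g=\int g$ and
\[
\cV:=\Big\{v\ge0:\int v\le1\Big\}.
\]
A \emph{density} is an element of $\cV$ with integral one.

Let $T$ be the operator that maps the density of $\mu\ll\pi$ to the density of $W\mu$. Thus $Tu(y)=\mathbb E[u(X_0)\mid X_1=y]$ for the stationary chain, and $T^*g(x)=\int g(y)\,W(dy|x)$. The operator $T$ is positive, fixes constants, and preserves integrals. Jensen's inequality gives $\int\Psi(Tv)\le\int\Psi(v)$ for nonnegative convex $\Psi$, which is the data processing inequality. The chain is \emph{reversible} if $T=T^*$ on $L^2$. We call it \emph{uniformly ergodic} if $\|T^nu-1\|_1\to0$ uniformly over densities $u$.

For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, put $f(0):=f(0^+)$ and $f'(\infty):=\lim_{t\to\infty}f(t)/t$. Define
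\[
D_f(u):=\int f(u),\qquad
\eta_f(W,\pi):=\sup_{u:\ 0<D_f(u)<\infty}\frac{D_f(Tu)}{D_f(u)},
\]
where $u$ ranges over densities and $\sup\emptyset=0$. The restriction to inputs $\mu\ll\pi$ is automatic if $f'(\infty)=\infty$, or if $\cX$ is countable and $\pi$ has full support. One of these holds in each case of \cite[Theorem 50]{GZB}.

\begin{fact}[See \cite{Raginsky,PW}]\label{fact:chi}
We have $\gamma_n:=\eta_{\chi^2}(W^n,\pi)=\|T^n-\Pi\|_{2\to2}^2$. If $f$ is twice differentiable at $1$ with $f''(1)>0$, then $\eta_f(W^n,\pi)\ge\gamma_n$.
\end{fact}
On a general space this follows by taking $u=1+\ve g$ with $g$ bounded and of mean zero, and letting $\ve\to0$. We write
\[
\varrho:=R_{\chi^2}=\lim_{n\to\infty}\gamma_n^{1/n}.
\]
This is the square of the spectral radius of $T-\Pi$ on $L^2$. Hence $\varrho\le\eta_{\chi^2}(W,\pi)$, with equality for reversible chains.

\begin{definition}\label{def:admissible}
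Let $f$ be convex and twice differentiable at $1$, with $f(1)=0$ and $f''(1)>0$. Put
\[
\phi(t):=f(t)-f'(1)(t-1),\qquad \Phi_f(s):=\phi(1+s)\quad(s\ge0),
\]
so that $\phi\ge0$ and $D_f(u)=\int\phi(u)$. We call $f$ \emph{admissible} if there is $K\ge1$ such that $\phi(2t)\le K\phi(t)$ for $t\ge2$ and $\phi(t/2)\le K\phi(t)$ for $0<t\le1/2$.
\end{definition}
Examples include the Jensen--Shannon, Jeffreys, and symmetric $\chi^2$ divergences. They also include all $\alpha$-divergences,
\[
f_\alpha(t)=\frac{t^\alpha-1-\alpha(t-1)}{\alpha(\alpha-1)},\qquad\alpha\in\mathbb R,
\]
where the limits at $\alpha=1$ and $\alpha=0$ give the KL and reverse KL divergences.

A \emph{growth function} is a convex $\Phi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and satisfies $\Phi(2s)\le K\Phi(s)$ for some $K$ and all $s$. For such a function, $\Phi(s)/s$ is nondecreasing and $\Phi(s+t)\le K\Phi(s)+K\Phi(t)$.

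Let $f$ be admissible. Since $\phi$ is comparable to $(t-1)^2$ on compact subsets of $(0,\infty)$, $\Phi_f$ is a growth function after enlarging $K$. Doubling also implies polynomial growth. So there are positive constants such that
\begin{align}
c\min\{s,1\}^2&\le\Phi_f(s)\le C(1+s)^\kappa s^2 &&(s\ge0),\label{eq:Phi}\\
c(1-t)^2&\le\phi(t),\qquad \phi(\max\{t,s_0\})\le C_{s_0}(1-t)^2&&(0\le t\le1).\label{eq:phi}
\end{align}
Here $s_0\in(0,1)$ is arbitrary, and $s_0=0$ is allowed if $f(0)<\infty$. By \eqref{eq:Phi} and Jensen's inequality,
\begin{equation}\label{eq:mass}
c\Big(\int v\Big)^2\le\int\Phi_f(v)\qquad(v\in\cV).
\end{equation}

A positive function $G$ on $[1,\infty)$ is \emph{almost increasing} if there is $C$ such that $G(s)\le CG(t)$ whenever $s\le t$. We set
\[
p_f:=\sup\{p\ge1:\Phi_f(s)/s^p\text{ is almost increasing}\},\qquad
q_f:=\limsup_{s\to\infty}\frac{\ln\Phi_f(s)}{\ln s}.
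\]
Then $1\le p_f\le q_f<\infty$. The number $p_f$ is the lower Matuszewska index \cite{BGT}. For $f_\alpha$, both numbers equal $\max\{\alpha,1\}$.

\section{Divergence Inequalities Far from Equilibrium}\label{sec:tail}
In this section we introduce the two coefficients that describe a chain far from $\pi$, and study how they depend on the divergence.

\begin{definition}
For a growth function $\Phi$, the \emph{tail coefficient} $\tau_\Phi(T)$ is the infimum of those $a>0$ for which there is $M<\infty$ with
\begin{equation}\label{eq:tail}
\int\Phi\big((Tv-M)_+\big)\le a\int\Phi(v)\qquad\text{for all }v\in\cV.
\end{equation}
The \emph{defective coefficient} $\bar\eta_f(T)$ is the infimum of those $a>0$ for which there is $C<\infty$ with $D_f(Tu)\le aD_f(u)+C$ for all densities $u$. The corresponding rates are
\[
\theta_\Phi:=\lim_{n\to\infty}\tau_\Phi(T^n)^{1/n},\qquad
\sigma_f:=\lim_{n\to\infty}\bar\eta_f(T^n)^{1/n}.
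\]
We write $\tau_f,\theta_f$ when $\Phi=\Phi_f$, and $\tau_p,\theta_p$ when $\Phi(s)=s^p$ with $p\ge1$. In particular, $\theta_1$ refers to linear growth and should not be confused with $\theta_{\KL}$.
\end{definition}
Both coefficients are at most one by data processing. Since $Tv-t\le T(v-t)_+$, inequality \eqref{eq:tail} implies
\begin{equation}\label{eq:shift}
\int\Phi\big((Tv-M-t)_+\big)\le a\int\Phi\big((v-t)_+\big)\qquad(v\in\cV,\ t\ge0).
\end{equation}
This shows that $\tau_\Phi$ is submultiplicative. So is $\bar\eta_f$, and therefore both limits exist.

\subsection{Comparison with Power Functions}
For power functions the tail coefficient is a limit of operator norms, so interpolation applies.

\begin{lemma}\label{lem:power}
For $1\le p<\infty$,
\begin{equation}\label{eq:tailnorm}
\tau_p(T)=\lim_{\delta\downarrow0}\ \sup_{\pi(B)\le\delta}\|\one_BT\|_{p\to p}^p .
\end{equation}
The function $p\mapsto\theta_p$ is nonincreasing and log-convex on $[1,\infty)$, and continuous on $(1,\infty)$. Moreover $\theta_p\le\varrho^{\,p-1}$ for $1<p\le2$.
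\end{lemma}
\begin{proof}
For $v\in\cV$, the set $B=\{Tv>M\}$ has measure at most $1/M$, and $(Tv-M)_+\le\one_BTv$. This gives ``$\le$'' in \eqref{eq:tailnorm}. Conversely, suppose \eqref{eq:tail} holds and let $v\ge0$ with $\|v\|_p=1$. Then $v\in\cV$, so $\|\one_BTv\|_p\le M\pi(B)^{1/p}+a^{1/p}$. The norm of a positive operator is determined by nonnegative functions, and ``$\ge$'' follows.

By the Riesz--Thorin theorem, $\ln\|\one_BT^n\|_{p\to p}$ is convex in $1/p$. Equivalently, $\|\one_BT^n\|_{p\to p}^p$ is log-convex in $p$. Interpolation with $\|\one_BT^n\|_{\infty\to\infty}\le1$ shows that it is also nonincreasing. Both properties pass to suprema, roots, and limits. It follows that on $(1,\infty)$ either $\theta_p$ vanishes identically or $\ln\theta_p$ is finite and convex, which gives continuity.

Finally, $\|\one_BT^n\|_{2\to2}\le\gamma_n^{1/2}+\pi(B)^{1/2}$, so $\theta_2\le\varrho$. For $1<p<2$ we obtain $\theta_p\le\theta_1^{2-p}\theta_2^{p-1}\le\varrho^{\,p-1}$.
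\end{proof}

The next lemma transfers this information to other growth functions.

\begin{lemma}\label{lem:compare}
Let $\Phi$ and $\Psi$ be growth functions and let $p,q\ge1$.
\begin{enumerate}
\item If $\Phi/\Psi$ is bounded above and away from zero on $[1,\infty)$, then $\theta_\Phi=\theta_\Psi$.
\item If $\Phi(s)/s^p$ is almost increasing, then $\theta_\Phi\le\theta_p$.
\item If $\int_1^\infty\Phi(s)s^{-q-1}ds<\infty$, then $\theta_q\le\theta_\Phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case we compare tail coefficients up to a constant that does not depend on the chain. Applying the comparison to $T^n$ and taking $n$th roots then proves the claim.

\emph{Item 1.} For some $C$ and all $s\ge0$, we have $\Phi((s-1)_+)\le C\Psi(s)$ and $\Psi((s-1)_+)\le C\Phi(s)$. If \eqref{eq:tail} holds for $\Psi$, then \eqref{eq:shift} gives
\[
\int\Phi\big((Tv-M-2)_+\big)\le C\int\Psi\big((Tv-M-1)_+\big)\le Ca\int\Psi\big((v-1)_+\big)\le C^2a\int\Phi(v).
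\]
The reverse comparison is symmetric.

\emph{Item 2.} Let $G(t)=\max_{1\le s\le t}\Phi(s)/s^p$ for $t\ge1$, and $G(t)=0$ for $t<1$. Define $H(s)=\int(s-t)_+^p\,dG(t)$. Then $H(s)\le s^pG(s)\le C\Phi(s)$. For $s\ge2$,
\[
H(s)\ge(s/2)^pG(s/2)\ge\Phi(s/2)\ge\Phi(s)/K.
\]
Suppose \eqref{eq:tail} holds for $s^p$. Integrating \eqref{eq:shift} against $dG(t)$ gives $\int H((Tv-M)_+)\le a\int H(v)$. Hence $\int\Phi((Tv-M-2)_+)\le KCa\int\Phi(v)$.

\emph{Item 3.} Suppose \eqref{eq:tail} holds for $\Phi$ with $M\ge1$. For $0<t\le1$, inequality \eqref{eq:shift} applied to $tv$ gives
\[
\int\Phi\big((tTv-2M)_+\big)\le a\int\Phi\big((tv-M)_+\big).
\]
Let $J_M(s)=\int_0^s\Phi((x-M)_+)x^{-q-1}dx$, and note that $0<J_M(\infty)<\infty$. Integrating the last display against $t^{-q-1}dt$ over $(0,1]$ yields
\[
\int(Tv)^qJ_{2M}(Tv)\le aJ_M(\infty)\int v^q .
\]
The substitution $x\mapsto2x$ shows that $J_{2M}(\infty)\ge2^{-q}J_M(\infty)$. Choose $M'$ with $J_{2M}(M')\ge2^{-q-1}J_M(\infty)$. Then $\int(Tv-M')_+^q\le2^{q+1}a\int v^q$.
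\end{proof}

\begin{corollary}\label{cor:theta}
Let $f$ be admissible. Then $\theta_q\le\theta_f\le\theta_p$ whenever $q>q_f$ and either $p=1$ or $1<p<p_f$. If $f'(\infty)<\infty$, then $\theta_f=\theta_1$. If $p_f=q_f=\alpha>1$, then $\theta_f=\theta_\alpha$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:compare}. For the last statement, use also the continuity in Lemma~\ref{lem:power}.
\end{proof}

\subsection{The KL Divergence}
Since $\theta_p$ may jump at $p=1$, Corollary~\ref{cor:theta} does not determine $\theta_{\KL}$. It is determined instead by inputs of large divergence.

\begin{proposition}\label{prop:KL}
For every chain, $\theta_{\KL}=\sigma_{\KL}$.
\end{proposition}
\begin{proof}
Write $D$ for the KL divergence in nats and $\Phi(s)=(1+s)\ln(1+s)-s$. If \eqref{eq:tail} holds, then with $v=(u-1)_+$,
\[
D(Tu)\le1+\int\Phi(Tv)\le1+K\Phi(M)+Ka\,D(u).
\]
Thus $\bar\eta_{\KL}\le K\tau_{\KL}$ for every chain. It remains to show that $\tau_{\KL}\le\bar\eta_{\KL}$.

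Suppose $D(Tu)\le aD(u)+C$ for all densities. For $g\ge0$, the Gibbs variational principle gives
\[
\int u\,T^*g=\int g\,Tu\le aD(u)+C+\ln\int e^g .
\]
Optimizing over $u$ by the same principle, we obtain
\begin{equation}\label{eq:dual}
\int e^{T^*g/a}\le\Big(e^C\int e^g\Big)^{1/a}.
\end{equation}
Let $v\in\cV$, $w=(Tv-M)_+$, and $m=\int w$. We may assume $0<m\le1$. Put
\[
\psi_t=T^*\ln(1+tw),\qquad\beta=T^*\frac{w}{1+w},\qquad y=T^*w .
\]
Since $\ln(1+tw)$ is convex in $\ln t$, at every point where $y<\infty$ we have
\begin{equation}\label{eq:tangent}
\psi_t\ge\psi_1+\beta\ln t\qquad\text{for all }t>0.
\end{equation}
Where $\beta\ge a$, take $t=1/m$ to get $e^{\psi_1/a}\le m\,e^{\psi_{1/m}/a}$. By \eqref{eq:dual}, the right side has integral at most $m(2e^C)^{1/a}$. Where $\beta<a$, take $t=1/(1+y)$ and use $\psi_t\le ty$. This gives
\[
e^{\psi_1/a}\le(1+y)\exp\Big(\frac1a\cdot\frac y{1+y}\Big)\le1+e^{1/a}y,
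\]
the last step by convexity of the exponential. As $\int y=m$, we conclude that
\[
\int\big(e^{\psi_1/a}-1\big)\le C_1m,\qquad C_1:=(2e^C)^{1/a}+e^{1/a}.
\]
Now use $\Phi(w)\le w\ln(1+w)$, the bound $w\le Tv$, and Young's inequality $sz\le\Phi(s)+e^z-1$ for $s,z\ge0$:
\[
\int\Phi(w)\le\int v\,\psi_1\le a\int\Phi(v)+aC_1m .
\]
Finally, $m\le\int(v-M)_+\le\frac M{\Phi(M)}\int\Phi(v)$, and $M/\Phi(M)\to0$ as $M\to\infty$. Hence $\tau_{\KL}(T)\le a$.
\end{proof}

\section{Input-Dependent Contraction Rates of Markov Chains}\label{sec:rate}
In this section we determine $R_f$. Constants may depend on $f$, on the chain, and on the parameter $\lambda$ below. They never depend on the input or on the time.

\subsection{Two Lemmata}
Fix an admissible $f$ and write $\Phi=\Phi_f$. We first ignore any singularity of $f$ at zero by working with
\[
E(u):=\int\Phi\big((u-1)_+\big)+\int(1-u)_+^2 .
\]
This functional satisfies data processing. By \eqref{eq:phi} we have $E\le CD_f$, and the two are comparable if $f(0)<\infty$.

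The main step is the following lemma. We follow the unbounded part of the likelihood ratio and remove a bounded piece from it at regular intervals. Each removed piece is then left to evolve in $L^2$ and is never truncated again. As a result the two contraction mechanisms do not slow each other down.

\begin{lemma}\label{lem:core}
If $\lambda>\max\{\varrho,\theta_f\}$, there is $C$ such that $E(T^nu)\le C\lambda^nE(u)$ for all $n$ and all densities $u$.
\end{lemma}
\begin{proof}
Fix $\lambda_0$ with $\max\{\varrho,\theta_f\}<\lambda_0<\lambda$. Choose $m$ such that $\gamma_m$ and $\tau_f(T^m)$ are both less than $a:=\lambda_0^m$. Put $S=T^m$, and choose $M\ge1$ such that \eqref{eq:tail} holds for $S$. By data processing it suffices to treat $n=km$. Assume $E(u)<\infty$ and define
\[
v_0=(u-1)_+,\qquad b_0=-(1-u)_+,\qquad
v_{j+1}=(Sv_j-M)_+,\qquad b_{j+1}=\min\{Sv_j,M\}.
\]
Since $Sv_j=v_{j+1}+b_{j+1}$, induction gives
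\begin{equation}\label{eq:decomp}
S^ku-1=v_k+h_k,\qquad h_k:=\sum_{j=0}^kS^{k-j}b_j .
\end{equation}
All $v_j$ lie in $\cV$, so $\int\Phi(v_j)\le a^jE(u)$. We have $\|b_0\|_2^2\le E(u)$. By \eqref{eq:Phi} and data processing,
\[
\|b_{j+1}\|_2^2\le M^2\int\min\{Sv_j,1\}^2\le\frac{M^2}c\int\Phi(v_j).
\]
Thus $\|b_j\|_2^2\le Ca^jE(u)$ for all $j$.

Integrating \eqref{eq:decomp} gives $\int h_k=-\int v_k$. Using \eqref{eq:mass} and $\|S^i-\Pi\|_{2\to2}\le a^{i/2}$, we get
\[
\|h_k\|_2\le\int v_k+\sum_{j=0}^k\|(S^{k-j}-\Pi)b_j\|_2\le C(k+1)\,a^{k/2}E(u)^{1/2}.
\]
Also $|h_k|\le(k+1)M$, so \eqref{eq:Phi} gives $\int\Phi(|h_k|)\le C(k+1)^\kappa\|h_k\|_2^2$.

By \eqref{eq:decomp}, $(S^ku-1)_+\le v_k+|h_k|$ and $(1-S^ku)_+\le|h_k|$. Therefore
\[
E(S^ku)\le K\int\Phi(v_k)+K\int\Phi(|h_k|)+\|h_k\|_2^2\le C(k+1)^{\kappa+2}\lambda_0^{mk}E(u).
\]
The polynomial factor is absorbed because $\lambda_0<\lambda$.
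\end{proof}

The second lemma controls the singularity at zero, provided the input is not too small on most of the space.

\begin{lemma}\label{lem:zero}
For each $s_0\in(0,1/4]$ there is $C_{s_0}$ such that, for all $n$ and all densities $u$ with $\pi(u<2s_0)\le1/4$,
\[
D_f(T^nu)\le C_{s_0}E(T^nu)+16K\gamma_nD_f(u).
\]
\end{lemma}
\begin{proof}
For $0<s\le s_0$ let $A=\{u<2s\}$, so that $\pi(A)\le1/4$. Since $T^nu\ge2s(1-T^n\one_A)$, the inequality $T^nu<s$ forces $(T^n-\Pi)\one_A>1/4$. By Chebyshev's inequality,
\[
\pi(T^nu<s)\le16\gamma_n\,\pi(u/2<s).
\]
Let $\zeta(t):=\phi(t)-\phi(\max\{t,s_0\})=\int_0^{s_0}\one_{\{t<s\}}|\phi'(s)|\,ds$. Integrating the previous bound against $|\phi'(s)|\,ds$ gives
\[
\int\zeta(T^nu)\le16\gamma_n\int\zeta(u/2)\le16\gamma_n\int_{\{u<1/2\}}\phi(u/2)\le16K\gamma_nD_f(u).
\]
By \eqref{eq:phi}, the remaining term $\int\phi(\max\{T^nu,s_0\})$ is at most $C_{s_0}E(T^nu)$.
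\end{proof}

\subsection{The Exact Rate}
We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let $f$ be admissible, and let $W$ be a Markov kernel with stationary distribution $\pi$ on an arbitrary measurable space. With inputs restricted to $\mu\ll\pi$,
\begin{equation}\label{eq:three}
\lim_{n\to\infty}\eta_f(W^n,\pi)^{1/n}=\max\{\varrho,\theta_f,\sigma_f\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:two}
\lim_{n\to\infty}\eta_f(W^n,\pi)^{1/n}=\max\{\varrho,\theta_f\}
\end{equation}
under any one of the following conditions:
\begin{enumerate}
\item $f(0)<\infty$,
\item the chain is uniformly ergodic,
\item $f'(\infty)<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Lower bounds.} Fact~\ref{fact:chi} gives $R_f\ge\varrho$, and $\bar\eta_f(T^n)\le\eta_f(W^n,\pi)$ gives $R_f\ge\sigma_f$. For the tail rate, let $v\in\cV$ and consider the density $u=1+\frac12(v-\int v)$. It satisfies $u\ge1/2$, $(u-1)_+\le v$, and $(1-u)_+\le\int v$. By \eqref{eq:phi} and \eqref{eq:mass}, $D_f(u)\le C\int\Phi(v)$. Since $T^nu-1\ge\frac12(T^nv-1)$,
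\[
\int\Phi\big((T^nv-1)_+\big)\le KD_f(T^nu)\le KC\,\eta_f(W^n,\pi)\int\Phi(v).
\]
Hence $R_f\ge\theta_f$.

\emph{Upper bounds.} As $R_f\le1$, we may assume $\max\{\varrho,\theta_f\}<\lambda<1$. Lemmas~\ref{lem:core} and~\ref{lem:zero} show that, for each $s_0\in(0,1/4]$,
\begin{equation}\label{eq:good}
D_f(T^nu)\le C_{s_0}\lambda^nD_f(u)\qquad\text{whenever }\pi(u<2s_0)\le1/4 .
\end{equation}

Under Condition 1, $D_f$ is comparable to $E$, so Lemma~\ref{lem:core} gives $R_f\le\lambda$.

Under Condition 2, choose $m$ with $\|T^mu-1\|_1\le1/8$ for all $u$. Then $\pi(T^mu<1/2)\le1/4$. Applying \eqref{eq:good} to $T^mu$ gives $D_f(T^{n+m}u)\le C\lambda^nD_f(u)$, so again $R_f\le\lambda$.

Under Condition 3, $\Phi(s)\le Cs$, so $E$ is bounded on densities. Then $\|T^nu-1\|_1^2\le4E(T^nu)\le C\lambda^n$ by Lemma~\ref{lem:core}, and Condition 2 holds. This proves \eqref{eq:two}.

It remains to prove \eqref{eq:three} when $f(0)=\infty$. We may assume that also $\sigma_f<\lambda$. Choose $m$ with $\bar\eta_f(T^m)<a:=\lambda^m$ and put $S=T^m$. Since $a<1$, iterating the defective inequality gives a constant $C_1$ with
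\[
D_f(S^ju)\le a^jD_f(u)+C_1\qquad\text{for all }j\text{ and }u.
\]
Set $L=(1+C_1)/a$, and fix $s_0\le1/4$ with $\phi(2s_0)\ge4L$.

Given $k$ and a density $u$ of finite divergence, let $j$ be the largest integer in $[0,k]$ with $a^jD_f(u)\ge1$, or let $j=0$ if there is none. In either case,
\[
D_f(S^ju)\le(1+C_1)a^jD_f(u).
\]
If $j=k$, this is the bound we need. Otherwise $a^{j+1}D_f(u)<1$, so $D_f(S^ju)\le L$. Markov's inequality then gives $\pi(S^ju<2s_0)\le1/4$. Applying \eqref{eq:good} to $S^ju$ yields
\[
D_f(S^ku)\le C_{s_0}(1+C_1)a^kD_f(u).
\]
Thus $R_f\le\lambda$, which completes the proof.
\end{proof}

The term $\sigma_f$ cannot be omitted in general, as we show after Theorem~\ref{thm:sharp}. For the $\alpha$-divergences, Theorem~\ref{thm:main} and Section~\ref{sec:tail} give, for every chain,
\begin{equation}\label{eq:alpha}
R_{f_\alpha}=\begin{cases}
\max\{\varrho,\theta_1\}&\alpha<1,\\
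\max\{\varrho,\theta_{\KL}\}=\max\{\varrho,\sigma_{\KL}\}&\alpha=1,\\
\max\{\varrho,\theta_\alpha\}&1<\alpha<2,\\
\varrho&\alpha\ge2.
\end{cases}
\end{equation}
We can also identify the chains for which the $\chi^2$ rate is the only rate.

\begin{corollary}\label{cor:collapse}
A chain satisfies $R_f=\varrho$ for all admissible $f$ if and only if $\theta_1\le\varrho$.
\end{corollary}
\begin{proof}
Necessity follows from \eqref{eq:alpha} with $\alpha=1/2$. For sufficiency we may assume $\varrho<1$. The argument under Condition 3, applied to $f_{1/2}$, shows that the chain is uniformly ergodic. So \eqref{eq:two} holds for every admissible $f$, and $\theta_f\le\theta_1\le\varrho$.
\end{proof}

For completeness, we record that no doubling condition is needed on finite alphabets. The argument is a local comparison of the kind used in \cite{GZB,TTG}.

\begin{proposition}\label{prop:finite}
Suppose that some $T^m$ is bounded from $L^1$ to $L^\infty$, as is the case for finite $\cX$. Then $R_f=\varrho$ for every convex $f$ with $f(1)=0$ that is twice differentiable at $1$ with $f''(1)>0$.
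\end{proposition}
\begin{proof}
By Fact~\ref{fact:chi} we only need the upper bound, and we may assume $\varrho<1$. Since $T^{n+2m}u-1=T^m(T^n-\Pi)T^m(u-1)$, we have $\|T^{n+2m}u-1\|_\infty^2\le C\gamma_n\|u-1\|_1^2$. For large $n$ it follows that $D_f(T^{n+2m}u)\le C\gamma_n\|u-1\|_1^2$. Finally, $\|u-1\|_1^2\le CD_f(u)$ by \eqref{eq:mass} with $v=(u-1)_+$, and \eqref{eq:mass} does not use doubling.
\end{proof}

\subsection{Evaluating the Rate}
\begin{example}[Lazy Resampling]\label{ex:lazy}
Let $\pi$ have full support on a countably infinite alphabet, and let $T=cI+(1-c)\Pi$ with $0<c<1$. This chain is irreducible, aperiodic, reversible, and uniformly ergodic, with $\eta_{\chi^2}(W,\pi)=\varrho=c^2$. By \eqref{eq:tailnorm}, $\theta_p=c^p$. Corollary~\ref{cor:theta} then gives $\theta_{\KL}=c$. Hence $R_{f_\alpha}=c$ for $\alpha\le1$ and $R_{f_\alpha}=c^\alpha$ for $1\le\alpha\le2$. The bound \eqref{eq:GZB} fails for every $\alpha<2$.
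\end{example}

For the KL divergence, a Lyapunov function can give the exact rate.

\begin{corollary}\label{cor:lyap}
Let $V:\cX\to[1,\infty)$ be measurable with $\int e^{\ve V}<\infty$ for some $\ve>0$. Suppose that $D(W(\cdot|x)\|\pi)\le C_0V(x)$ for all $x$. Let $\ell_n$ be the infimum of those $\ell>0$ for which $\mathbb E_xV(X_n)-\ell V(x)$ is bounded above in $x$. Then
\[
R_{\KL}=\max\Big\{\varrho,\ \lim_{n\to\infty}\ell_n^{1/n}\Big\}.
\]
\end{corollary}
\begin{proof}
The variational principle gives $\ve\int uV\le D(u)+C$ for all densities $u$. By convexity of the KL divergence, $D(T^{n+1}u)\le C_0\int V\,T^nu$. Together these give $\bar\eta_{\KL}(T^{n+1})\le C_0\ell_n/\ve$.

Conversely, let $u_x$ be the density of $W(\cdot|x)$ and let $a>\bar\eta_{\KL}(T^n)$. Then
\[
\ve\,\mathbb E_xV(X_{n+1})\le D(T^nu_x)+C\le aC_0V(x)+C',
\]
where $C'$ depends on $n$ and $a$ but not on $x$. So $\ell_{n+1}\le C_0\bar\eta_{\KL}(T^n)/\ve$. Hence $\ell_n^{1/n}\to\sigma_{\KL}$, and \eqref{eq:alpha} applies.
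\end{proof}

\begin{example}[Nonlinear Autoregression]
On $\mathbb R^d$, let $X_{n+1}=AX_n+G(X_n)+\xi_n$. Here $A$ has spectral radius $r(A)<1$, $G$ is bounded and measurable, and the $\xi_n$ are i.i.d.\ nondegenerate Gaussian vectors. A stationary distribution exists by the usual drift criterion \cite{MT}. The vector $X_n-A^nX_0$ is the sum of a bounded vector and a Gaussian vector, with bounds on their size and moments that are uniform in $n$ and $X_0$. This shows that $\int e^{\ve|x|^2}d\pi<\infty$ for small $\ve$. It also shows that $\ell_n=\|A^n\|^2$ for $V(x)=1+|x|^2$. By stationarity, the Lebesgue density of $\pi$ is at least $ce^{-C|y|^2}$, so $D(W(\cdot|x)\|\pi)\le C_0V(x)$. Therefore
\[
R_{\KL}=\max\{\varrho,\ r(A)^2\}.
\]
\end{example}

\section{Optimal Relations Between Contraction Rates}\label{sec:sharp}
In this section we turn to the second question of the introduction. We first find the best bound on $R_f$ in terms of $\eta_{\chi^2}$, and then describe the rates of all $\alpha$-divergences jointly.

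\subsection{Optimal Bounds in Terms of the $\chi^2$ Coefficient}
\begin{theorem}\label{thm:sharp}
Let $f$ be admissible, let $p=\min\{p_f,2\}$, and let $0<\eta<1$. The maximum of $R_f$ over all chains with $\eta_{\chi^2}(W,\pi)\le\eta$ is $\eta^{p-1}$ if $f(0)<\infty$, and is $1$ if $f(0)=\infty$. A single irreducible aperiodic chain on $\{0,1,2,\dots\}$ attains the maximum for all admissible $f$.

In particular, an admissible $f$ satisfies \eqref{eq:GZB} for all chains if and only if $f(0)<\infty$ and $p_f\ge2$. In that case $R_f=\varrho$ for every chain.
\end{theorem}
\begin{proof}
Suppose $f(0)<\infty$ and $p>1$. Corollary~\ref{cor:theta} and Lemma~\ref{lem:power} give $\theta_f\le\varrho^{\,p'-1}$ for $1<p'<p$. By \eqref{eq:two}, $R_f\le\varrho^{\,p-1}$. This proves the upper bound, and also shows that $R_f=\varrho$ when $p=2$. In the other cases the upper bound is $1$ and holds trivially.

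For attainment we use the time reversal of the winning streak chain (see \cite{LP} for a finite version). Let
\[
\pi(k)=(1-\eta)\eta^k,\qquad W(k-1|k)=1\quad(k\ge1),\qquad W(\cdot|0)=\pi .
\]
Then $Tu(j)=\eta\,u(j+1)+(1-\eta)u(0)$, so
\[
\operatorname{Var}_\pi(Tu)\le\eta^2\sum_{j\ge0}\pi(j)\big(u(j+1)-\Pi u\big)^2\le\eta\operatorname{Var}_\pi(u).
\]
Thus $\eta_{\chi^2}(W,\pi)\le\eta$. Note also that $T^n\one_{\{k\}}=\eta^n\one_{\{k-n\}}$ for $k>n$.

Suppose $\theta_f<\eta^{q-1}$ for some $q>1$. Then for some $n$ and $M$, inequality \eqref{eq:tail} holds for $T^n$ with $a=\eta^{n(q-1)}/K$. Given $h\ge2M\eta^{-n}$, choose $k>n$ with $h\pi(k)\le1$ and take $v=h\one_{\{k\}}$. We obtain
\[
\Phi_f(\eta^nh)\le K\Phi_f(\eta^nh-M)\le\eta^{nq}\Phi_f(h).
\]
So for large $s$, the function $\Phi_f(s)/s^q$ does not decrease when $s$ is multiplied by $\eta^{-n}$. By doubling, it varies by at most a fixed factor on each interval $[s,\eta^{-n}s]$. It is therefore almost increasing, and $q\le p_f$.

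We conclude that $\theta_f\ge\eta^{q-1}$ for all $q>p_f$, and so $\theta_f\ge\eta^{p_f-1}$. For the $\chi^2$-divergence this gives $\varrho\ge\theta_2\ge\eta$. Hence $R_f\ge\max\{\eta,\eta^{p_f-1}\}=\eta^{p-1}$.

Finally, suppose $f(0)=\infty$. Take $u=\ve+(1-\ve)\one_{\{k\}}/\pi(k)$ with $k>n$. As $\ve\downarrow0$,
\[
\frac{D_f(T^nu)}{D_f(u)}\longrightarrow\frac{1-\pi(k-n)}{1-\pi(k)} .
\]
Letting $k\to\infty$ shows that $\eta_f(W^n,\pi)=1$ for all $n$.
\end{proof}

For the symmetric $\chi^2$-divergence, $f(t)=(t-1)^2(t+1)/t$, this chain has $\theta_f=\theta_2=\varrho=\eta$ and $R_f=1$. So the third term in \eqref{eq:three} is needed. Table~\ref{tab:rates} collects the results for common divergences.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
Divergence & Exact rate & Maximum given $\eta_{\chi^2}\le\eta$\\\hline
Jensen--Shannon, and $f_\alpha$ with $\alpha<1$ & $\max\{\varrho,\theta_1\}$ & $1$\\
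KL & $\max\{\varrho,\sigma_{\KL}\}$ & $1$\\
$f_\alpha$ with $1<\alpha<2$ & $\max\{\varrho,\theta_\alpha\}$ & $\eta^{\alpha-1}$\\
$f_\alpha$ with $\alpha\ge2$ & $\varrho$ & $\eta$\\
Jeffreys & $\max\{\varrho,\sigma_{\KL},\sigma_f\}$ & $1$\\
Symmetric $\chi^2$ & $\max\{\varrho,\sigma_f\}$ & $1$
\end{tabular}
\vspace{1em}
\caption{Rates given by Theorems~\ref{thm:main} and~\ref{thm:sharp}}
\label{tab:rates}
\end{table}

The extremal chain above is not reversible. Under reversibility the extremal role passes to a biased random walk. The proof is in Appendix~\ref{app:rev}.

\begin{theorem}\label{thm:rev}
Let $f$ be admissible with $f(0)<\infty$, and let $p=\min\{p_f,2\}$. Let $0<\eta<1$, and define $b>0$ by $\cosh b=\eta^{-1/2}$. Every reversible chain with $\eta_{\chi^2}(W,\pi)\le\eta$ satisfies
\[
R_f\le\left(\frac{\cosh((2/p-1)b)}{\cosh b}\right)^{p}.
\]
If $p_f=q_f$, equality is attained by a birth-and-death chain.
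\end{theorem}

\subsection{All Positive Rate Profiles of the $\alpha$-Divergences}
On a finite alphabet, $R_{f_\alpha}$ does not depend on $\alpha$. Our last result shows that on infinite alphabets the only constraints on positive rates are the ones we have already derived.

\begin{theorem}\label{thm:profile}
Let $R:\mathbb R\to(0,1]$. There is a chain with $R_{f_\alpha}=R(\alpha)$ for all $\alpha\in\mathbb R$ if and only if
\begin{enumerate}
\item $R$ is nonincreasing,
\item $R$ is constant on $(-\infty,1)$ and constant on $[2,\infty)$, and
\item $\ln R$ is convex on $(1,\infty)$.
\end{enumerate}
The chain may be taken on a countable alphabet.
\end{theorem}
\begin{proof}
We prove necessity here. Item 2 is part of \eqref{eq:alpha}. For every $\alpha>1$ we have $R_{f_\alpha}=\max\{\varrho,\theta_\alpha\}$, which is nonincreasing and log-convex by Lemma~\ref{lem:power}. Monotonicity across $\alpha=1$ follows from $\theta_\alpha\le\theta_{\KL}\le\theta_1$ (Corollary~\ref{cor:theta}). Sufficiency is proved in Appendix~\ref{app:profile}.
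\end{proof}

In particular, the KL rate may take any value between $R(1^+)$ and $R(1^-)$. It is therefore not determined in general by the rates of all the other $\alpha$-divergences together.

\appendices

\section{The Bound for Reversible Chains}\label{app:rev}
\begin{proof}[Proof of Theorem~\ref{thm:rev}]
For $1\le q\le2$, put $s=2/q-1$ and $c_q=\cosh(sb)/\cosh b$. Note that $c_1=1$, $c_2^2=\eta$, and $c_q^q\ge\eta\ge\varrho$. By \eqref{eq:two}, Corollary~\ref{cor:theta}, and continuity of $c_q$, the upper bound follows once we show that $\theta_q\le c_q^q$ for $1<q<2$.

Fix such a $q$, so that $0<s<1$. The ratio $s\sinh(sx)/\sinh x$ decreases for $x>0$. Hence $\cosh(sx)$ is a concave function of $\cosh x$, and the tangent at $x=b$ gives
\[
\cosh(sx)\le A+B\cosh x,\qquad B=\frac{s\sinh(sb)}{\sinh b},\qquad A=\cosh(sb)-B\cosh b .
\]
Here $A\ge0$ because $s\tanh(sb)\le\tanh b$. Taking $x=\ln(y_1/y_2)$ and multiplying by $y_1y_2$, we get, for all $y_1,y_2\ge0$,
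\[
\tfrac12\big(y_1^{1+s}y_2^{1-s}+y_1^{1-s}y_2^{1+s}\big)\le Ay_1y_2+\tfrac B2\big(y_1^2+y_2^2\big).
\]
Let $0\le w\in L^q$ with $\pi(w>0)\le\delta$, and put $g=w^{q/2}$. By the Cauchy--Schwarz inequality,
\[
\int g\,Tg\le\sqrt\eta\,\|g\|_2^2+\Big(\int g\Big)^2\le(\sqrt\eta+\delta)\|g\|_2^2 .
\]
Apply the two-point inequality to $g(X_0)$ and $g(X_1)$, and take expectations. Using reversibility and $A\sqrt\eta+B=c_q$, we find
\begin{equation}\label{eq:numrange}
\int w^{q-1}Tw\le(c_q+A\delta)\|w\|_q^q .
\end{equation}

Fix $z>c_q$ and $n$. Choose $M$ so large that $\delta=(n+1)/M$ satisfies $A\delta\le(z-c_q)/2$. For $v\in\cV\cap L^q$, define
\[
v_0=(v-M)_+,\qquad v_{k+1}=(Tv_k-M)_+,\qquad w=\sum_{k=0}^nz^{-k}v_k .
\]
Each $v_k$ is supported on a set of measure at most $1/M$, so $\pi(w>0)\le\delta$. Moreover $zw\le zv+Tw$. Multiply this by $w^{q-1}$ and integrate. By \eqref{eq:numrange} and H\"older's inequality, $\|w\|_q\le\frac{2z}{z-c_q}\|v\|_q$. Therefore
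\[
\big\|(T^nv-(n+1)M)_+\big\|_q\le\|v_n\|_q\le\frac{2z}{z-c_q}\,z^n\|v\|_q .
\]
This gives $\theta_q\le z^q$, and we let $z\downarrow c_q$.

For attainment, consider the walk on $\{0,1,2,\dots\}$ that moves up with probability $\omega=e^{-b}/(2\cosh b)$. Otherwise it moves down, or stays put if it is at $0$. It is reversible with $\pi(k)\propto e^{-2bk}$. Let $\nabla g(k)=g(k+1)-g(k)$ for $k\ge0$, and $\nabla g(k)=0$ for $k<0$. For $k\ge0$,
\[
\nabla Tg(k)=\omega\,\nabla g(k+1)+(1-\omega)\nabla g(k-1).
\]
The two shifts have $L^2(\pi)$ norms $e^b$ and $e^{-b}$, so $\|\nabla Tg\|_2\le\sqrt\eta\,\|\nabla g\|_2$. We also have
\[
\|\nabla g\|_2\le(1+e^b)\|g-\Pi g\|_2,\qquad
\|g-\Pi g\|_2\le\|g-g(0)\|_2\le\sum_{i\ge1}e^{-bi}\|\nabla g\|_2 .
\]
Thus $\|\nabla g\|_2$ is an equivalent norm on mean-zero functions, and $\eta_{\chi^2}(W,\pi)=\varrho\le\eta$.

Now let $1\le q\le2$ and $v(k)=e^{2bk/q}\one_{[N,2N]}(k)$. Then $T^nv=c_q^nv$ on $[N+n,2N-n]$, and $\pi(k)v(k)^q$ is constant on $[N,2N]$. Letting $N\to\infty$ in \eqref{eq:tailnorm} gives $\theta_q\ge c_q^q$. If $p_f=q_f<2$, Corollary~\ref{cor:theta} now gives $R_f\ge c_p^p$. If $p_f\ge2$, then $R_f\ge\varrho\ge\theta_2\ge\eta$.
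\end{proof}

\section{Constructing a Chain with Prescribed Rates}\label{app:profile}
\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:profile}]
Put $\eta=R(2)$. If $\eta=1$, the identity kernel on two points with uniform $\pi$ works. So assume $\eta<1$.

\emph{The chain.} For each rational point of $(1,2)$, choose a supporting line $\alpha\mapsto\ln c+(\alpha-1)\ln d$ of the convex function $\ln R$ on $(1,\infty)$. This gives a countable family of pairs $(c,d)$ with $d\le1$, $c\le R(1)$, and $cd\le\eta$. A finite convex function is continuous and has locally bounded slopes, so
\begin{equation}\label{eq:support}
\sup_{(c,d)}c\,d^{\alpha-1}=R(\alpha)\qquad(1<\alpha\le2).
\end{equation}

The alphabet consists of a state $o$ and disjoint paths $x_{i,0},\dots,x_{i,i}$ for $i\ge1$. Path $i$ carries a number $c_i\in(0,1]$, and we write
\[
d_{i,k}=c_i\,\frac{\pi(x_{i,k})}{\pi(x_{i,k+1})}\qquad(0\le k<i).
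\]
Each path has one of three types, and each type occurs infinitely often.
\begin{itemize}
\item Type I: $c_i=c$ and $d_{i,k}=d$ for one of the pairs above. Each pair is used infinitely often.
\item Type II: $c_i=R(1)$ and $d_{i,k}=\eta/i$.
\item Type III: $c_i=R(0)$ and $\pi(x_{i,k})=\pi(x_{i,k+1})^{i+1}$.
\end{itemize}
In each case the masses on the path are determined by $\pi(x_{i,i})$ and tend to zero with it. Choose $\pi(x_{i,i})>0$ so that path $i$ has total mass at most $(\eta/8)^i$, and give the remaining mass to $o$. Then $d_{i,k}\le1$ and $c_id_{i,k}\le\eta$ on all paths. Along Types II and III, $\max_kd_{i,k}\to0$ as $i\to\infty$.

Define $Qv(x_{i,k+1})=d_{i,k}\,v(x_{i,k})$, and $Qv=0$ at all other states. Then
\[
Q1\le1,\qquad Q^*1\le1,\qquad\|Q\|_{2\to2}^2=\sup_{i,k}c_id_{i,k}\le\eta .
\]
Let $m_n=\int Q^n1$. For $n\ge1$ we have $m_n\le\sum_{i\ge n}(\eta/8)^i$, and hence
\begin{equation}\label{eq:small}
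\sum_{n\ge1}m_n\eta^{-n/2}<\tfrac12 .
\end{equation}
Put $g_1=1-Q1$, $g_2=1-Q^*1$, and $Z=1-m_1=\int g_1=\int g_2$. Define
\[
Tv=Qv+\frac{g_1}Z\int g_2v .
\]
This operator is positive, fixes constants, and preserves integrals. It therefore defines a chain with stationary distribution $\pi$.

\emph{The $\chi^2$ rate.} Let $|z|>\sqrt\eta$, so that $z-Q$ is invertible on $L^2$. Its rank-one perturbation $z-T$ is invertible exactly when
\[
F(z):=Z-\int g_2\,(z-Q)^{-1}g_1\ne0 .
\]
With $e_n=m_n-m_{n+1}$, we have $\int g_2Q^ng_1=e_n-e_{n+1}$ and $Z=e_0$. The Neumann series gives
\[
F(z)=(1-z^{-1})\sum_{n\ge0}e_nz^{-n}.
\]
Since $e_0>1/2$ and $0\le e_n\le m_n$, the sum does not vanish, by \eqref{eq:small}. Thus for $z\ne1$, the operator $z-T$ is invertible on $L^2$, and hence on the mean-zero subspace $L^2_0$.

For $z=1$, the operator $I-T$ is a rank-one perturbation of an invertible operator. Its kernel is therefore exactly the constants, and its range has codimension one. The range lies in $L^2_0$, so $I-T$ is invertible on $L^2_0$ as well. We conclude that $\varrho\le\eta$.

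\emph{The tail rates.} For $v\in\cV$, the identity $T^n-Q^n=\sum_{j<n}T^j(T-Q)Q^{n-1-j}$ gives $0\le T^nv-Q^nv\le n/Z$. We may therefore replace $T^n$ by $Q^n$ when computing tail coefficients.

For a state $x$ on path $i$ that has an $n$th successor $x'$, put $d_x=c_i^n\pi(x)/\pi(x')\le1$. Then $Q^nv(x')=d_xv(x)$. Comparing the two sides of \eqref{eq:tail} term by term, and testing on functions supported at one state, gives
\begin{equation}\label{eq:shiftformula}
\tau_\Phi(T^n)=\lim_{M\to\infty}\ \sup_x\ \sup_{0<h\le1/\pi(x)}\ c_i^n\,\frac{\Phi((d_xh-M)_+)}{d_x\,\Phi(h)} .
\end{equation}
Any finite set of paths contributes zero for large $M$. By convexity, each term is at most $c_i^n$. We evaluate \eqref{eq:shiftformula} in three cases.

First let $\Phi(s)=s^\alpha$ with $1<\alpha\le2$. Each term is at most $c_i^nd_x^{\alpha-1}$, which tends to zero along Types II and III. On Type I this bound equals $(cd^{\alpha-1})^n$. It is approached by taking $h=1/\pi(x)$ along the paths with the pair $(c,d)$. By \eqref{eq:support}, $\theta_\alpha=R(\alpha)$. In particular $\varrho\ge\theta_2=\eta$, so $\varrho=\eta$.

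Next let $\Phi(s)=s$. Each term is at most $R(0)^n$. Along Type III with $h=1/\pi(x)$, we have $d_xh=R(0)^n/\pi(x')\to\infty$, so this bound is approached. Hence $\theta_1=R(0)$.

Finally let $\Phi(s)=(1+s)\ln(1+s)-s$. Types I and II contribute at most $R(1)^n$. Along Type II, take $h=1/\pi(x)\ge8^i$. Then $\ln(1/d_x)=n\ln(i/\eta)=o(\ln h)$. Since $\Phi(s)\sim s\ln s$, the term tends to $R(1)^n$.

For Type III we use $\frac12s\ln s\le\Phi(s)\le2s\ln s$ for $s\ge2$. If $M\ge2$, a nonzero term is at most $4\ln(d_xh)/\ln h$. This expression is nondecreasing in $h$, so it is at most
\[
\frac{4\ln(1/\pi(x'))}{\ln(1/\pi(x))}\le\frac4{i+1},
\]
which tends to zero. Hence $\theta_{\KL}=R(1)$.

Substituting these values into \eqref{eq:alpha} gives $R_{f_\alpha}=R(\alpha)$ for every real $\alpha$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{GZB} I. George, A. Zheng, and A. Bansal, ``Divergence inequalities with applications in ergodic theory,'' arXiv:2411.17241, 2024.
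\bibitem{MZ} A. Makur and L. Zheng, ``Comparison of contraction coefficients for $f$-divergences,'' \emph{Probl. Inf. Transm.}, vol. 56, no. 2, pp. 103--156, 2020.
\bibitem{NS} T. Nishiyama and I. Sason, ``On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications,'' arXiv:2004.11197, 2020.
\bibitem{GT} I. George and M. Tomamichel, ``A unified approach to quantum contraction and correlation coefficients,'' arXiv:2505.15281, 2025.
\bibitem{TTG} M. S. Tan, M. Tomamichel, and I. George, ``Tight contraction rates for primitive channels under quantum $f$-divergences,'' arXiv:2605.06452, 2026.
\bibitem{EM} A. R. Esposito and M. Mondelli, ``Tight bounds for linear and non-linear contraction of divergences via duality,'' arXiv:2402.11200, 2024.
\bibitem{DA} A. Daeijavad and S. Asoodeh, ``Local and global contraction principles for MCMC mixing,'' arXiv:2606.03033, 2026.
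\bibitem{Salez} J. Salez, ``Hyper-contractivity and entropy decay in discrete time,'' arXiv:2602.17305, 2026.
\bibitem{Wu} L. Wu, ``Essential spectral radius for Markov semigroups (I): discrete time case,'' \emph{Probab. Theory Related Fields}, vol. 128, 2004.
\bibitem{GW} F. Gong and L. Wu, ``Spectral gap of positive operators and applications,'' \emph{J. Math. Pures Appl.}, vol. 85, 2006.
\bibitem{Wang} F.-Y. Wang, ``Criteria of spectral gap for Markov operators,'' arXiv:1305.4460, 2013.
\bibitem{Gluck} J. Gl\"uck, ``Spectral gaps for hyperbounded operators,'' arXiv:1802.09422, 2018.
\bibitem{Hennion} H. Hennion, ``Sur un th\'eor\`eme spectral et son application aux noyaux lipchitziens,'' \emph{Proc. Amer. Math. Soc.}, vol. 118, 1993.
\bibitem{Rothaus} O. S. Rothaus, ``Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities,'' \emph{J. Funct. Anal.}, vol. 64, 1985.
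\bibitem{Rudolf} D. Rudolf, ``Explicit error bounds for Markov chain Monte Carlo,'' arXiv:1108.3201, 2011.
\bibitem{Var} N. Th. Varopoulos, ``Hardy--Littlewood theory for semigroups,'' \emph{J. Funct. Anal.}, vol. 63, 1985.
\bibitem{Raginsky} M. Raginsky, ``Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 6, pp. 3355--3389, 2016.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017, pp. 211--249.
\bibitem{BGT} N. H. Bingham, C. M. Goldie, and J. L. Teugels, \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{MT} S. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press, 2009.
\bibitem{LP} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed. American Mathematical Society, 2017.
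\end{thebibliography}

\end{document}
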